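\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{enumerate}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{theorem}[lemma]{{\sc Theorem}}
\newtheorem{remark}{{\bf Remark}}
\newcommand{\B}{{\mathbb B}}
\newcommand{\Hb}{{\mathbb H}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\clf}{{\mathcal F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\thispagestyle{empty}
\vspace*{15mm}
\begin{center}
{\bf\Large Avoidance of traps by stochastic approximation\\[2mm] in infinite dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 12mm

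\begin{abstract}
In finite dimensions, Stochastic Approximation (SA) with non-degenerate noise does not converge to a linearly unstable root. We determine what remains of this theorem of Pemantle in infinite dimensions.

In every separable Banach space, a root is avoided if a vertical line in the unstable half plane splits off a part of the spectrum of the derivative. In Hilbert space this condition is also necessary. Every other unstable bounded operator is the derivative of a $C^\infty$ function at a root to which SA converges with positive probability. This happens from every starting point and for every centred Gaussian noise of full support, and there is such an example for each decreasing Robbins--Monro step size sequence.

For stochastic gradient descent the answer depends on the step sizes $\alpha_n$. The strict saddles of all smooth functions on an infinite dimensional Hilbert space are avoided if and only if $\sum\alpha_n/(\log n)^2=\infty$. Thus the steps $n^{-a}$, $\frac12<a<1$, avoid strict saddles, while the classical steps $1/n$ need not.
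\end{abstract}
\newpage

\section{Introduction}

Let $G:\R^d\to\R^d$ be a function whose values can be observed only with error. To solve $G(x)=0$, Robbins and Monro \cite{RM} proposed the Stochastic Approximation (SA) recursion
\begin{equation}\label{SA}
X_0=x_0,\qquad X_{n+1}=X_n-\alpha_n\bigl(G(X_n)+Z_{n+1}\bigr),\quad n\ge0,
\end{equation}
where $Z_{n+1}$ is the noise and the step sizes satisfy
\begin{equation}\label{RMc}
\textstyle\sum_n\alpha_n=\infty,\qquad\sum_n\alpha_n^2<\infty.
\end{equation}
When $G$ has several roots, one needs to know which of them can be limits. Pemantle \cite{Pe} showed, for suitably non-degenerate noise, that a root at which $G'$ has an eigenvalue of negative real part is the limit with probability zero. This {\em avoidance of traps} identifies the limits of urn processes, and it keeps stochastic gradient descent from converging to strict saddles. See \cite{Be}, \cite{BD} and, for recent versions, \cite{QMMZ}, \cite{RT}.

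Karandikar and Rao \cite{KR} studied \eqref{SA} in Banach spaces. Under a contraction condition, which makes the root unique and attracting, they proved almost sure convergence for several classes of noise, including Gaussian noise in every separable Banach space. The difficulties in that problem come from the geometry of the space, and a Hilbert space behaves like $\R^d$.

In this paper we drop the contraction condition and ask whether unstable roots are still avoided. Here a Hilbert space does not behave like $\R^d$. We will show that the derivative $G'(x^*)$ guarantees avoidance of $x^*$ exactly when its spectrum has a gap, in a sense defined below. No normality or compactness is assumed. When $G$ is a gradient, the gap can be replaced by the condition
\begin{equation}\label{log}
\sum_{n\ge2}\frac{\alpha_n}{(\log n)^2}=\infty,
\end{equation}
and by no weaker condition on a decreasing step size sequence.

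The reason for \eqref{log} is as follows. Measure time by sums of step sizes. The noise entering near step $n$ needs time of order $\log n$ to be amplified to size one. In a gradient system this amplification can be undone only if the Hessian has total variation of order one during that time. So a trapped sequence must keep moving with speed at least of order $1/\log n$, whereas $\sum\alpha_n\nrm{G(X_n)}^2$ is finite.

The earlier avoidance results in infinite dimensions that we know of concern special processes, such as self-interacting diffusions \cite{BR}, or deterministic methods treated by the centre-stable manifold theorem \cite{Tr}. Rodrigues and Sol\`a-Morales \cite{RS} used a weighted shift of Kakutani to construct a stable fixed point with unstable linearisation. That requires low regularity (see \cite[Section 5.1]{He}). Our examples are $C^\infty$, have a prescribed derivative, and withstand noise in all directions.

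Several ideas are borrowed. Comparing two trajectories near a saddle is the method of Jin et al.\ \cite{Jin}. The use of a monotone Rayleigh quotient goes back to Agmon and Nirenberg \cite{AN}. Splitting off approximate eigenspaces is standard in operator approximation \cite{AM}. Exchanging neighbouring modes in alternating pairs, with an auxiliary variable as a clock, was used for parabolic equations by Eden, Kalantarov and Zelik \cite{EKZ}; Lemma \ref{ladder} is a self-adjoint, cyclic form of their exchange.

\section{Notations and Main Results}

Throughout, $\B$ is a real separable Banach space and $\Hb$ is a real separable Hilbert space of infinite dimension. Operators are bounded, and $\sigma(A)$ is the spectrum of the complexification of $A$. A map is called {\em smooth} if it is $C^\infty$ and it and each of its derivatives are bounded. The letters $c,C$ denote positive constants which may change from line to line.

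The step sizes are a non-increasing sequence in $(0,1)$ satisfying \eqref{RMc}, and we write $t_n=\sum_{i<n}\alpha_i$.

For an operator $A$ let $\lambda(A)=-\min\re\sigma(A)$. We call $A$ {\em unstable} if $\lambda(A)>0$. We say that $A$ {\em has a gap} if
\[
\sigma(A)\cap\{\re z=-\mu\}=\emptyset\quad\text{for some }0<\mu<\lambda(A).
\]
Thus an unstable operator has no gap precisely when $[-\lambda(A),0]\subseteq\re\sigma(A)$. A {\em strict saddle} of $f:\Hb\to\R$ is a critical point at which the Hessian is unstable.

\noindent{\bf Examples:}
\begin{enumerate}[a)]
\item Every unstable matrix has a gap. So does every unstable operator $I-K$ with $K$ compact.
\item Multiplication by a continuous function taking both signs, on $C([0,1])$ or $L^p([0,1])$, is unstable and has no gap. Multiplication operators occur as derivatives when $G$ acts pointwise.
\end{enumerate}

Let $\{Z_n\}$ be a martingale difference sequence for a filtration $\{\clf_n\}$. We call it {\em admissible} if, for some $C$ and all $m\le n$,
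\begin{equation}\label{N1}
\E\Bigl[\max_{m\le k\le n}\Bigl\Vert\sum_{i=m}^k\alpha_iZ_{i+1}\Bigr\Vert^2\Bigm|\clf_m\Bigr]\le C\sum_{i=m}^n\alpha_i^2,
\end{equation}
and if for every non-zero $u\in\B^*$
\begin{equation}\label{N2}
\gamma(u):=\inf_n\operatorname{ess\,inf}\E\bigl[|u(Z_{n+1})|\bigm|\clf_n\bigr]>0.
\end{equation}
By Doob's inequality, \eqref{N1} holds in $\Hb$ when the conditional second moments are bounded. Together with the computation in the proof of \cite[Theorem 1]{KR}, it also gives \eqref{N1} for i.i.d.\ centred Gaussian noise in any $\B$. For i.i.d.\ noise, \eqref{N2} says that the law is not carried by a closed hyperplane.

We call noise in $\Hb$ {\em standard} if it is i.i.d., with mean zero, finite second moment and support equal to $\Hb$. Standard noise is admissible. An example is centred Gaussian noise with injective covariance.

We begin with the expected extension of Pemantle's theorem.

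\begin{theorem}\label{T1}
Let $G:\B\to\B$ be $C^1$ and let the noise be admissible. Almost surely, $\{X_n\}$ does not converge to any root $x^*$ for which $G'(x^*)$ has a gap.
\end{theorem}

In Hilbert space there is no other unstable operator for which this holds.

\begin{theorem}\label{T2}
Let $A$ be an unstable operator on $\Hb$ with no gap, and let the step sizes be given. There is a smooth $G:\Hb\to\Hb$ with $G(0)=0$ and $G'(0)=A$ such that, for every standard noise and every $x_0\in\Hb$,
\[\P(X_n\to0)>0.\]
\end{theorem}

For gradients, a slightly stronger form of $\sum\alpha_n=\infty$ takes the place of the gap.

\begin{theorem}\label{T3}
Let $G=\nabla f$, where $f:\Hb\to\R$ is $C^2$ with locally Lipschitz Hessian. Suppose that the noise is admissible and that \eqref{log} holds. Almost surely, $\{X_n\}$ does not converge to any strict saddle. More generally, it is almost surely false that $\{X_n\}$ is relatively compact with only strict saddles as limit points.
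\end{theorem}

The last result shows that \eqref{log} is the exact condition.

\begin{theorem}\label{T4}
Let $A$ be a self-adjoint unstable operator on $\Hb$ with no gap, and suppose that $\sum_{n\ge2}\alpha_n/(\log n)^2<\infty$. Then the map $G$ in Theorem \ref{T2} can be taken to be the gradient of a smooth function.
\end{theorem}

\begin{remark}
Fix a standard noise and a self-adjoint unstable $A$. By Theorems \ref{T1}, \ref{T3} and \ref{T4}, saddles with Hessian $A$ are avoided for all smooth $f$ if and only if $A$ has a gap or \eqref{log} holds. For $\alpha_n\sim(\log n)^b/n$ with $b\ge-1$, condition \eqref{log} holds exactly when $b\ge1$.
\end{remark}

\section{The Deterministic case}

This section contains all the arguments that do not involve probability. Lemma \ref{growth} is needed for avoidance, and the remaining results for the construction of traps.

We will use the following renorming. If $\sigma(T)\subset\{\re z<a\}$, then in an equivalent norm
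\begin{equation}\label{renorm}
|I+\alpha T|\le1+a\alpha,\qquad|(I-\alpha T)^{-1}|\le1+a\alpha\qquad\text{for small }\alpha>0.
\end{equation}
Indeed, take $|x|=\sup_{t\ge0}e^{-a't}\nrm{e^{tT}x}$ with $\max\re\sigma(T)<a'<a$, and note that both operators are $e^{\alpha T}+O(\alpha^2)$.

\begin{lemma}\label{growth}
Let $A$ be an operator on $\B$, $L=\nrm A+1$ and $\mu>0$. There are $\varrho>0$, $\Lambda$ and $m_0$ with the following property. Let $m_0\le m<N$, $\beta>0$, $\tau_n=t_n-t_m$, $d_m=0$, and for $m\le n<N$ let
\[
d_{n+1}=(I-\alpha_nA_n)d_n+\alpha_ne_n,\qquad\nrm{A_n}\le L,\qquad\nrm{e_n}\le\beta e^{\mu\tau_n/4}.
\]
Suppose that one of the following holds:
\begin{enumerate}[(a)]
\item the line $\re z=-\mu$ misses $\sigma(A)$, and $\nrm{A_n-A}\le\varrho$ for all $n$;
\item $\B$ is a Hilbert space, the $A_n$ are self-adjoint, and $\sum\nrm{A_{n+1}-A_n}\le\varrho$.
\end{enumerate}
If $\nrm{d_N}<\beta e^{\mu\tau_N/2}$, then $\nrm{d_n}\le\Lambda\beta e^{\mu\tau_n}$ for $m\le n\le N$.
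\end{lemma}

{\bf Proof:} Put $b_n=\Lambda\beta e^{\mu\tau_n}$. We take $\varrho$ small and $\Lambda,m_0$ large, and show that a sequence which crosses the barrier $b_n$ keeps growing.

(a) Write $x=x^u+x^s$ for the spectral decomposition corresponding to $\re z<-\mu$ and $\re z>-\mu$. By \eqref{renorm} there are $\kappa>0$ and an equivalent norm $|x|=\max(|x^u|,|x^s|)$ such that, for small $\alpha$,
\[
|(I-\alpha A)x^u|\ge(1+\alpha(\mu+2\kappa))|x^u|,\qquad|(I-\alpha A)x^s|\le(1+\alpha(\mu-2\kappa))|x^s|.
\]
It suffices to show $|d_n|\le b_n$. We may assume $|(A-A_n)d_n+e_n|\le\kappa\max(|d_n|,b_n)$. Thus $|d_n|\le b_n$ implies $|d^s_{n+1}|\le b_{n+1}$. So at the first crossing we have $|d_n^u|=|d_n|>b_n$. This relation passes from $n$ to $n+1$, since it gives
\[
|d^u_{n+1}|\ge(1+\alpha_n(\mu+\kappa))|d_n|,\qquad|d^s_{n+1}|\le(1+\alpha_n(\mu-\kappa))|d_n|.
\]
Hence $|d_N|>b_N$, contrary to the hypothesis.

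(b) Put $q_n=\ip{A_nd_n}{d_n}/\nrm{d_n}^2$ and $r_n=\nrm{e_n}/\nrm{d_n}$. Then
\begin{equation}\label{ratio}
\Bigl|\frac{\nrm{d_{n+1}}}{\nrm{d_n}}-(1-\alpha_nq_n)\Bigr|\le\alpha_n(\alpha_nL^2+r_n).
\end{equation}
Applying $I-\alpha_nA_n$ multiplies the spectral measure of $d_n$ by $(1-\alpha_nx)^2$, which is decreasing on $[-L,L]$. So it does not increase the Rayleigh quotient of $A_n$. The quotients at two vectors $x,y$ differ by at most $4L\nrm{x-y}/\nrm x$. Therefore
\begin{equation}\label{ray}
q_{n+1}\le q_n+\nrm{A_{n+1}-A_n}+8L\alpha_nr_n.
\end{equation}
We may assume $\alpha_mL^2+2/\Lambda\le\mu/8$. Suppose that $k+1$ is the first index with $\nrm{d_{k+1}}>b_{k+1}$. Then $b_k/2\le\nrm{d_k}\le b_k$, and \eqref{ratio} gives $q_k\le-7\mu/8$. We claim that
\[\nrm{d_n}\ge\tfrac12\Lambda\beta e^{\mu\tau_n/2},\qquad k\le n\le N.\]
If this holds up to $n<N$, then $r_i\le2\Lambda^{-1}e^{-\mu\tau_i/4}$ for $k\le i\le n$. By \eqref{ray}, $q_n\le-7\mu/8+\varrho+C/\Lambda\le-3\mu/4$. Now \eqref{ratio} gives $\nrm{d_{n+1}}/\nrm{d_n}\ge1+5\mu\alpha_n/8\ge e^{\mu\alpha_n/2}$. This proves the claim, and $n=N$ gives a contradiction.\qed

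Next we show that an operator with no gap can be stabilised by a small, slowly varying perturbation. A {\em path} is a smooth operator valued function $M(t)$, $t\in\R$. Let $U(t,t')$ be the propagator of $\dot w=M(t)w$. The {\em exponent} of the path is the infimum of those $a$ for which $\nrm{U(t,t')}\le Ce^{a(t-t')}$ for some $C$ and all $t\ge t'$. A constant path $M$ has exponent $\max\re\sigma(M)$.

The basic step lowers the exponent of an arbitrary path by repeatedly emptying its state into a reservoir.

\begin{lemma}\label{flush}
Let $\eps>0$, and let $M_0(t)$ be a path on $\Hb$ with exponent less than $a+3\eps/2$. Let $E$ be the orthogonal sum of an infinite sequence of planes. Let $N$ act on each plane by the same matrix, with eigenvalues $a\pm ib$, $b>0$. Given $\delta>0$ and $m\ge1$, there are paths $D$ on $E$ and $K$ on $E\oplus\Hb$ such that:
\begin{enumerate}[(i)]
\item $D(t)$ acts on each plane as a scalar in $[0,2\eps]$;
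\item $\nrm{D^{(j)}}\le\delta$ for $1\le j\le m$, and $\nrm{K^{(j)}}\le\delta$ for $0\le j\le m$;
\item $\bigl((N+D)\oplus M_0\bigr)+K$ has exponent less than $a+\eps/2$.
\end{enumerate}
\end{lemma}

{\bf Proof:} Subtracting $aI$, we may take $a=0$. Then $e^{tN}$ is periodic and commutes with $D$, so a change of variables reduces us to $N=0$. Let $U$ be the propagator of $M_0$.

We first describe one round, on $[0,T]$, for a pair $(y,x)\in\Hb\oplus\Hb$. Choose $d:[0,T]\to[0,2\eps]$, zero near the end points and equal to $2\eps$ on $[R,T-R]$. Here $R$ and the two ramps are fixed, independently of $T$, so that the first $m$ derivatives of $d$ are at most $\delta$. Put $g(t)=\exp\int_0^td$. Let $\beta$ be smooth, supported in $(0,1)$, with integral one. Consider
\begin{align*}
\dot y&=d(t)y+\kappa\,\beta(t)\,g(t)\,U(0,t)x,\\
\dot x&=M_0(t)x-\kappa^{-1}\beta(t-T+1)\,g(t)^{-1}U(t,0)y.
\end{align*}
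The first coupling and its first $m$ derivatives are $O(\kappa)$. For the second they are $O(\kappa^{-1}e^{-\eps T/2})$. Choose $\kappa$ small and then $T$ large, so that (ii) holds. The couplings act at different times, and direct integration gives
\[
y(T)=g(T)\bigl(y(0)+\kappa x(0)\bigr),\qquad x(T)=-\kappa^{-1}U(T,0)y(0).
\]
Thus $x(T)$ does not depend on $x(0)$. The same $\kappa$ and $T$ work on every interval $[nT,(n+1)T]$.

Divide the planes of $E$ into $J$ infinite families, and identify the closed span of each with $\Hb$. On $[nT,(n+1)T]$ perform a round with copy number $n$ modulo $J$, leaving the other copies at rest. Let $y_n$ be the content of this copy at time $nT$, and let $x_n=x(nT)$. For some $\Lambda\ge1$ independent of $J$,
\[\nrm{x_{n+1}}\le\Lambda\nrm{y_n},\qquad\nrm{y_{n+J}}\le\Lambda(\nrm{y_n}+\nrm{x_n}).\]
Hence $\nrm{y_{n+J}}\le2\Lambda^2\max(\nrm{y_n},\nrm{y_{n-1}})$. The exponent is at most $\log(2\Lambda^2)/(JT)$, which is less than $\eps/2$ for large $J$.\qed

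The reservoirs will come from the essential spectrum $\sigma_e(M)$. We use the following standard facts (see \cite[Chapter XI]{Co}). The set $\sigma_e(M)$ is unchanged by compact perturbations. The spectrum has no accumulation point in the unbounded component $\Omega$ of ${\mathbb C}\setminus\sigma_e(M)$. For $\zeta\in\partial\sigma_e(M)$ there are weakly null unit vectors $w_n$ in the complexification with $(M-\zeta)w_n\to0$.

A vertical line missing $\sigma_e(M)$ lies in $\Omega$, and $\sigma(M)\cap\Omega$ is countable. Since $\re\sigma_e(M)$ is closed,
\begin{equation}\label{ess}
\text{every non-degenerate interval contained in }\re\sigma(M)\text{ is contained in }\re\sigma_e(M).
\end{equation}

\begin{lemma}\label{planes}
Let $M$ be an operator on $\Hb$, $\zeta_1,\dots,\zeta_q\in\partial\sigma_e(M)$ and $\delta>0$. There are real $2\times2$ matrices $C_j$ with eigenvalues $\zeta_j,\bar\zeta_j$, scalar if $\zeta_j$ is real, and mutually orthogonal planes $H_{j,k}$, $k\ge1$, each identified isometrically with $\R^2$, such that
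\[\nrm{(M-C_j)x}\le\delta2^{-k}\nrm x,\qquad x\in H_{j,k}.\]
Their closed span can be taken to have infinite codimension.
\end{lemma}

{\bf Proof:} Take $w_n=x_n+iy_n$ as above for $\zeta=\zeta_j$. If $\zeta$ is real, we may take the $w_n$ real and group them in asymptotically orthonormal pairs.

If $\zeta$ is not real, the Gram matrices of $(x_n,y_n)$ have no singular limit point. Otherwise, after multiplying $w_n$ by unimodular scalars, $y_n\to0$ along a subsequence. This forces $(\im\zeta)x_n\to0$, which is impossible. Pass to a subsequence with convergent Gram matrices and orthonormalise.

In both cases we get weakly null orthonormal pairs on which $M$ acts asymptotically as a fixed matrix $C_j$. Select pairs successively, cycling through $j$. A sufficiently late pair can be made orthogonal to all earlier choices by an arbitrarily small change. Discarding every second plane for each $j$ gives infinite codimension.\qed

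\begin{theorem}\label{stab}
Let $\lambda>0$, let $q\ge2$ be an integer and $\eps=\lambda/q$. Let $A$ be an operator on $\Hb$ with
\begin{equation}\label{slack}
[-\lambda,0]\subseteq\re\sigma(A)\subset(-\lambda-\eps/2,\infty).
\end{equation}
For every $m$ and $\delta>0$ there is a path $B$, with $\nrm{B}\le12\eps$ and $\nrm{B^{(j)}}\le\delta$ for $1\le j\le m$, such that $-(A+B)$ has negative exponent.
\end{theorem}

{\bf Proof:} Put $M=-A$ and $a_j=\lambda-j\eps$, $1\le j\le q$. By \eqref{ess}, the line $\re z=a_j$ meets $\sigma_e(M)$. Let $z_j$ be the highest point of this line at distance $3\eps$ from $\sigma_e(M)$, and let $\zeta_j\in\partial\sigma_e(M)$ be a nearest point. By symmetry about the real axis, $\im z_j\ge3\eps$, and so $\im\zeta_j\ge0$.

The open disc of radius $3\eps$ about $z_j$ lies in $\Omega$. So the concentric disc of radius $5\eps/2$ contains only finitely many points of $\sigma(M)$. After raising $z_j$ by at most $\eps/2$, the segment $z_j+[0,2\eps]$ misses $\sigma(M)$. Let $\Sigma$ be the union of these segments and their conjugates.

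Apply Lemma \ref{planes}, and put $E_j=\bigoplus_kH_{j,k}$ and $E=\bigoplus_jE_j$. An arbitrarily small perturbation of $M$ has the form
\[
\widetilde M=\begin{pmatrix}N_0&W\\0&M_0\end{pmatrix}\quad\text{on }E\oplus E^\perp,
\]
where $N_0$ acts on each $H_{j,k}$ as $C_j$. Since $\sigma(N_0)\subseteq\sigma(\widetilde M)$, we have $\sigma(M_0)\subseteq\sigma(\widetilde M)$. By upper semicontinuity of the spectrum we can arrange that
\[\nrm{\widetilde M-M}\le\eps/2,\qquad\sigma(M_0)\cap\Sigma=\emptyset,\qquad\max\re\sigma(M_0)<a_1+3\eps/2.\]

In a suitable orthonormal basis, $C_j=\left(\begin{smallmatrix}a&-b\\b'&a\end{smallmatrix}\right)$ with $b,b'\ge0$. For $t>-\min(b,b')$, the function $\sqrt{(b+t)(b'+t)}$ takes all positive values and has derivative at least one. So a change of $C_j$ of norm at most $2|z_j-\zeta_j|\le8\eps$ moves its eigenvalues to $z_j,\bar z_j$. Let $N$ be obtained from $N_0$ by these changes.

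Starting from $M_0$, apply Lemma \ref{flush} with $E_1,\dots,E_q$ in turn. After step $j$ the exponent is less than $a_j+\eps/2$, which is the hypothesis for step $j+1$. We obtain a path
\[M_1(t)=\bigl((N+D(t))\oplus M_0\bigr)+K(t)\]
with exponent less than $\eps/2$. Here $\nrm D\le2\eps$ and $\sigma(N+D(t))\subseteq\Sigma$. Moreover $K$, and the first $m+1$ derivatives of $K$ and $D$, are as small as we wish.

It remains to restore the corner $W$. Fix a contour that surrounds $\sigma(M_0)$ and leaves $\Sigma$ outside. The operator
\[R(t)=\frac1{2\pi i}\oint(N+D(t)-z)^{-1}W(z-M_0)^{-1}dz\]
is the unique solution of $(N+D)R-RM_0=W$, and hence is real. It is bounded independently of the choice of $D$, and its derivatives are small with those of $D$. Put $S=\left(\begin{smallmatrix}I&R\\0&I\end{smallmatrix}\right)$. The change of variables $w\mapsto S^{-1}w$ shows that
\[
M_2=S^{-1}M_1S-S^{-1}\dot S=\begin{pmatrix}N+D&W\\0&M_0\end{pmatrix}+S^{-1}KS-S^{-1}\dot S
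\]
has the same exponent as $M_1$. We can make the sum of the last two terms at most $\eps/2$ in norm, and the first $m$ derivatives of $M_2$ at most $\delta$. Then $\nrm{M_2-M}\le11\eps$, and $B=M-M_2+\eps I$ has the required properties.\qed

For gradients we need a self-adjoint perturbation of fixed length which works at every speed $\omega$.

\begin{lemma}\label{ladder}
Let $A$ be self-adjoint with $[-\lambda,0]\subseteq\sigma(A)\subset[-\lambda,\infty)$, $\lambda>0$. Let $q\ge2$ be an integer, $\eps=\lambda/q$ and $N=2q^2$. There are self-adjoint paths $D,b$ with $\nrm{D^{(m)}}\le C_m\eps$ and $\nrm{b^{(m)}}\le C_m$ for $m\ge0$, the $C_m$ being absolute constants, such that for every $\omega>0$ the solutions of
\[\omega w'(s)=-\bigl(A+D(s)+\omega b(s)\bigr)w(s)\]
satisfy $\nrm{w(N)}\le e^{-\eps N/\omega}\nrm{w(0)}$.
\end{lemma}

{\bf Proof:} The quarter turn is a product of four positive definite matrices (compare \cite{Ba}). Indeed,
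\[
\begin{pmatrix}0&-1\\1&0\end{pmatrix}=\begin{pmatrix}5/2&-2\\1/2&0\end{pmatrix}\begin{pmatrix}2&0\\5/2&1/2\end{pmatrix},
\]
and each factor has the form $Q\Delta Q^{-1}=(QQ^T)(Q^{-T}\Delta Q^{-1})$ with $\Delta=\operatorname{diag}(2,\frac12)$. Multiply the negatives of the four logarithms by successive, disjointly supported bumps of integral one. This gives a symmetric path $b_0$, supported in $(\frac13,\frac23)$, for which $w'=-b_0w$ performs the quarter turn.

For $l\in{\mathbb Z}/N{\mathbb Z}$ let $|l|$ be the distance to $0$, and put $j(l)=\max(1,q-|l|)$ and $a_l=(4-j(l))\eps$. Then
\[|a_{l+1}-a_l|\le\eps,\qquad\textstyle\sum_la_l=\bigl(3N-(q-1)^2\bigr)\eps\ge2N\eps.\]
For $1\le j\le q$, the spectral subspace of $A$ for $[-j\eps,-(j-1)\eps)$ has infinite dimension. Split it into infinite dimensional orthogonal pieces $E_l$, one for each $l$ with $j(l)=j$. Identify all the $E_l$ isometrically with one another.

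For $s\in[n,n+1]$, pair $l$ with $l+1$ whenever $l\equiv n$ modulo 2, and write $l'$ for the partner of $l$. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[\frac13,\frac23]$. Let $A+D(s)$ act on $E_l$ as the scalar
\[a_l+\tfrac12\chi(s-n)(a_{l'}-a_l),\]
and let $b(s)$ act on each pair as $b_0(s-n)$. On the spectral subspace for $[0,\infty)$ put $D=\eps I$ and $b=0$; there the conclusion is clear. The bounds on $D$ and $b$ hold by construction.

While $b\ne0$, the operator $A+D$ is scalar on each pair. So the propagator over $[n,n+1]$ maps $E_l$ onto $E_{l'}$ with norm at most $e^{-(a_l-\eps)/\omega}$. In $N$ rounds each piece travels once round the cycle, in one direction or the other. Multiplying these bounds completes the proof.\qed

We now turn time dependent linear equations into autonomous ones. The state will move slowly along a surface that shrinks to the origin, and its position will serve as the clock.

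Suppose that $H_1,H_2,\dots$ are mutually orthogonal planes in $\Hb$, each identified isometrically with ${\mathbb C}$, and that for some $\nu\ge0$
\begin{equation}\label{clock}
\nrm{(A-i\nu)x}\le C2^{-k}\nrm x,\qquad x\in H_k.
\end{equation}
Let $F_s$ be the closed span of the $H_k$ with $k>s$.

Let $\omega(s)>0$ and operators $B(s)$ be smooth in $s\ge0$, and suppose that they tend to zero with each of their derivatives as $s\to\infty$. Let $s_k\uparrow\infty$, put $P_k=\int_{s_k}^{s_{k+1}}ds/\omega(s)$, and assume $P_k\ge1/\omega(s_{k+1})$. Let $\theta_k$ be such that $\nrm{w(s_{k+1})}\le\theta_k\nrm{w(s_k)}$ for every $C^1$ function $w$ satisfying
\begin{equation}\label{normal}
y(s):=\omega(s)w'(s)+(A+B(s))w(s)\in F_s,\qquad y(s)\perp w(s)
\end{equation}
on $[s_k,s_{k+1}]$. Finally, define the non-increasing function
\[\textstyle\eta(t)=\bigl(\sum_{i\ge n}\alpha_i^2\bigr)^{1/4},\qquad t_n\le t<t_{n+1}.\]

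\begin{theorem}\label{trap}
In this setting there are a smooth $G$, with $G(0)=0$ and $G'(0)=A$, and a constant $C_1>0$ with the following property. Suppose that $\eps_k\downarrow0$, that $T_k\ge0$ and $T_{k+1}-T_k\le P_k-1$ for large $k$, and that
\begin{equation}\label{chain}
\theta_k\eps_k+e^{C_1P_k}\bigl(\eps_k^2+\eta(T_k)\bigr)=o(\eps_{k+1}).
\end{equation}
Then there are a non-empty open set $O$ and $m_0$ such that the sequence $x_{n+1}=x_n-\alpha_n(G(x_n)+z_{n+1})$ converges to $0$ whenever, for some $m\ge m_0$, we have $x_m\in O$ and
\begin{equation}\label{tail}
\Bigl\Vert\sum_{i=n}^{n'}\alpha_iz_{i+1}\Bigr\Vert\le\eta(t_n)\qquad\text{for all }n'\ge n\ge m.
\end{equation}
If $A$ and $B(s)$ are self-adjoint, $\nu=0$ and $\int_0^\infty\omega<\infty$, then $G$ can be taken to be the gradient of a smooth function.
\end{theorem}

{\bf Proof:} {\em The surface.} Let $e_k\in H_k$ correspond to $1\in{\mathbb C}$. Put $\psi(x)=\exp(-1/(x(4-x)))$ on $(0,4)$ and $\psi=0$ elsewhere. Let $u(s)\in F_s$ be the unit vector in the direction of $\sum_k\psi(k-s)e_k$.

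Since $(\log\psi)''<0$, the ratio of two consecutive non-zero coordinates of $u(s)$ has non-zero derivative. Hence $(s,\varphi)\mapsto e^{i\varphi}u(s)$, $\varphi\in\R/2\pi{\mathbb Z}$, is an injective immersion. Increasing $s$ by one shifts the coordinates, and $u(s),u(s')$ have disjoint supports if $|s-s'|\ge4$. By compactness,
\[\nrm{e^{i\varphi}u(s)-e^{i\varphi'}u(s')}\ge c\min\bigl(1,|s-s'|+|e^{i\varphi}-e^{i\varphi'}|\bigr).\]

The countably many functions $2^{-s}$, $|\omega^{(j)}(s)|$, $\nrm{B^{(j)}(s)}$ and, in the gradient case, $\int_s^\infty\omega$ tend to zero. Choose $r(s)\le\frac12$ decreasing to zero so slowly that each of them is $o(r(s)^m)$ for every $m$. We can take $r$ constant on long intervals and halved over unit intervals with a fixed profile. Then all derivatives of $\log r$ are bounded. Put
\[\Gamma(s,\varphi)=r(s)e^{i\varphi}u(s).\]
The vectors $\partial_s\Gamma$ and $\partial_\varphi\Gamma=i\Gamma$ lie in $F_s$, are orthogonal, and have norms comparable to $r(s)$. For unit vectors $a,b$ and $r,r'>0$ we have $\nrm{ra-r'b}\ge\frac12\max(r,r')\nrm{a-b}$. Hence
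\begin{equation}\label{sep}
\nrm{\Gamma(s,\varphi)-\Gamma(s',\varphi')}\ge c\max(r(s),r(s'))\min\bigl(1,|s-s'|+|e^{i\varphi}-e^{i\varphi'}|\bigr).
\end{equation}

After dilation by $1/r(s)$, the surface near $\Gamma(s,\varphi)$ is uniformly immersed and has uniformly bounded derivatives of each order. So the implicit function theorem applies uniformly in $s$. For a small $\rho>0$, the points
\[x=\Gamma(s,\varphi)+z,\qquad s>0,\quad z\perp\partial_s\Gamma,\ \partial_\varphi\Gamma,\quad\nrm z<\rho r(s),\]
form an open tube. By \eqref{sep} and local uniqueness, $x$ determines $s,\varphi,z$. These are $C^\infty$ functions of $x$, and their derivatives of order $m\ge1$ are $O(r(s)^{-m})$.

{\em The map.} Let $\chi$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put $\kappa(x)=(1-\chi(s))\,\chi\bigl(8\nrm z^2/(\rho r(s))^2\bigr)$ in the tube, and $\kappa=0$ outside it. Define
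\[V=\omega\,\partial_s\Gamma-i\nu\Gamma,\qquad g=-V-A\Gamma=-\omega\,\partial_s\Gamma-(A-i\nu)\Gamma,\]
and
\[G(x)=\chi(\nrm x^2)Ax+\kappa(x)\bigl(g(s,\varphi)+B(s)z\bigr).\]
In the gradient case take instead $G=\nabla f$, where $h(s)=\int_s^\infty\omega\nrm{\partial_s\Gamma}^2$ and
\[
f(x)=\tfrac12\chi(\nrm x^2)\ip{Ax}x+\kappa(x)\Bigl(h(s)-\tfrac12\ip{A\Gamma}\Gamma+\ip gz+\tfrac12\ip{B(s)z}z\Bigr).
\]
The only point of the support of $\kappa$ outside the tube is the origin, and $\nrm x$ is comparable to $r(s)$ in the tube. By \eqref{clock} and the choice of $r$, the terms containing $\kappa$ and all their derivatives are $o(\nrm x^m)$ as $x\to0$, for every $m$. So $G$ and $f$ are smooth, $G(0)=0$ and $G'(0)=A$.

At points of the surface with $s>2$ we have, in both cases,
\begin{equation}\label{jet}
G=-V,\qquad\ip{G'w}{\tilde w}=\ip{(A+B(s))w}{\tilde w}\quad\text{for normal vectors }w,\tilde w.
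\end{equation}
To see this, note that $s$ and $\varphi$ are constant along normal directions. In the gradient case use also that $f=h(s)$ on the surface, which gives the tangential part of $\nabla f$.

Let $\Phi$ be the flow of $\dot x=-G(x)$. By \eqref{jet}, it moves points of the surface according to $\dot s=\omega(s)$, $\dot\varphi=-\nu$. So it carries the circle $S_k=\Gamma(s_k,\cdot)$ to $S_{k+1}$ in time $P_k$, and its derivative preserves tangent planes. Let $\xi$ solve the linearised equation along such an orbit, and let $w$ be its normal component. The tangential component is a combination, with varying coefficients, of two tangential solutions. Hence $\dot w+G'w$ is tangential. By \eqref{jet}, so is $\dot w+(A+B)w$. Thus $w$ satisfies \eqref{normal}.

{\em One stage.} Let $k$ be large, $p\in S_k$ and $\nrm{x-p}\le\eps_k$. Put $p'=\Phi_{P_k}(p)$ and $\xi=\Phi_{P_k}'(p)(x-p)$. Since $G$ is smooth, Gronwall's inequality gives
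\[\nrm\xi\le e^{CP_k}\eps_k,\qquad\nrm{\Phi_{P_k}(x)-p'-\xi}\le e^{CP_k}\eps_k^2.\]
Write $\xi=aV(p')+b\,ip'+w$ with $a,b$ real and $w$ normal. Then $\nrm w\le\theta_k\eps_k$. At $s_{k+1}$ we have $r\ge\omega\ge1/P_k$, so $|a|+|b|\le CP_k^2\nrm\xi$. With $C_1$ large enough, \eqref{chain} shows that this tends to zero. Taylor's formula now yields
\begin{equation}\label{return}
\Phi_{P_k-a}(x)=e^{ib}p'+w+O(e^{CP_k}\eps_k^2),\qquad|a|\le1.
\end{equation}

Suppose that $x_n=x$, where $n\ge m$ and $t_n\ge T_k$. Let $n'$ be the first index with $t_{n'}-t_n\ge P_k-a$. Then $t_{n'}\ge T_{k+1}$. By \eqref{tail}, the sequence $y_j=x_j+\sum_{i=n}^{j-1}\alpha_iz_{i+1}$ satisfies
\[y_{j+1}=y_j-\alpha_jG(y_j)+O(\alpha_j\eta(T_k)).\]
So does $\Phi_{t_j-t_n}(x)$, since $\alpha_j\le\eta(t_j)$ for large $j$. Hence
\begin{equation}\label{euler}
\nrm{x_j-\Phi_{t_j-t_n}(x)}\le e^{CP_k}\eta(T_k),\qquad n\le j\le n'.
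\end{equation}
The overshoot in time at $n'$ is at most $\eta(T_k)$. All constants depend only on $G$ and the surface. So for a suitable $C_1$, \eqref{return} and \eqref{euler} bound $\operatorname{dist}(x_{n'},S_{k+1})$ by the left side of \eqref{chain}. This is at most $\eps_{k+1}$ for $k\ge k_0$, say.

Take $O=\{x:\operatorname{dist}(x,S_{k_0})<\eps_{k_0}\}$ and $m_0$ large, with $t_{m_0}\ge T_{k_0}$. By induction the sequence passes through all stages $k\ge k_0$. During stage $k$ its norm is at most $r(s_k)+e^{C_1P_k}(\eps_k+\eta(T_k))$. This tends to zero by \eqref{chain}.\qed

\section{Proofs of Main Results}

The proofs of Theorems \ref{T1} and \ref{T3} rest on one estimate. Put $a(t)=\alpha_n$ for $t_n\le t<t_{n+1}$, and $\ell(t)=\log(1/a(t+1))$.

\begin{lemma}\label{escape}
Let the noise be admissible, and suppose that either
\begin{enumerate}[(a)]
\item $G$ is as in Theorem \ref{T1} and $G'(x^*)$ has a gap, or
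\item $G$ is as in Theorem \ref{T3} and $x^*$ is a strict saddle.
\end{enumerate}
There are $p>0$, $C$ and an arbitrarily small $\delta>0$ such that, for every large $m$, there is a non-random $N>m$ with $t_N-t_m\le C\ell(t_m)$ and
\[\P(E\mid\clf_m)\ge p\quad\text{a.s.\ on }\{\nrm{X_m-x^*}<\delta\}.\]
Here $E=\{\max_{m\le n\le N}\nrm{X_n-x^*}\ge3\delta\}$ in case (a), and $E=\{\sum_{m\le n<N}\alpha_n\nrm{G(X_n)}\ge\delta\}$ in case (b).
\end{lemma}

{\bf Proof:} Let $A=G'(x^*)$. In case (a) take $\mu$ from the definition of a gap. In case (b) take $\mu=\lambda(A)/2$. In both cases there are $\mu'>\mu$ and a non-zero spectral projection $\Pi$ such that $A$, restricted to its range, has spectrum in $\{\re z<-\mu'\}$.

Put $\tau_n=t_n-t_m$ and $v^2=\int_{t_m}^{t_m+1}a(t)\,dt$, so that $a(t_m+1)\le v^2\le\alpha_m$. Let $N$ be the first index with $ve^{\mu\tau_N/2}\ge1$. Then $\tau_N\le C\ell(t_m)$, and $\tau_N\to\infty$ as $m\to\infty$.

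From now on all probabilities and moments are conditional on $\clf_m$. On an enlarged space take a conditionally independent copy of $\{Z_n:n>m\}$, and run \eqref{SA} with it from the same $X_m$. A tilde marks quantities belonging to the copy.

We first show that the two noises differ in an unstable direction. Fix a non-zero $u\in\B^*$ with $u=u\Pi$. Put $u_m=u$ and $u_{n+1}=u_n(I-\alpha_nA)^{-1}$. By \eqref{renorm}, $\nrm{u_n}\le Ce^{-\mu'\tau_n}$. Let
\[\xi=\sum_{m\le n<N}\alpha_nu_{n+1}(Z_{n+1}).\]
Since $a$ is non-increasing, its integral over each later unit interval is at most $v^2$. So \eqref{N1} gives $\nrm\xi_2\le Cv$.

The function $\gamma$ of \eqref{N2} is Lipschitz on $\B^*$ and positive on the compact set $\{ue^{tA}:0\le t\le2\}$. For $\tau_n<1$ and $m$ large, $u_{n+1}$ is close to this set, so $\gamma(u_{n+1})\ge c$. Burkholder's square function inequality (see \cite{HH}) and Jensen's inequality give
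\[
\nrm{\xi-\tilde\xi}_{3/2}\ge\nrm\xi_{3/2}\ge c\Bigl(\sum_{0\le\tau_n<1}\alpha_n^2\gamma(u_{n+1})^2\Bigr)^{1/2}\ge cv.
\]
By H\"older's inequality and the bound on second moments, there are $c_0,p>0$, independent of $m$, with
\begin{equation}\label{anti}
\P(|\xi-\tilde\xi|\ge c_0v)\ge4p.
\end{equation}

Let $M_n=\sum_{i=m}^{n-1}\alpha_iZ_{i+1}$ and $W=v^{-1}\sup_{n\ge m}e^{-\mu\tau_n/4}\nrm{M_n}$. By \eqref{N1}, $\E W^2\le C\sum_{j\ge1}je^{-\mu(j-1)/2}$. Fix $R\ge1$, independent of $m$, with $\P(W>R)\le p$.

Suppose that $\nrm{X_m-x^*}<\delta$, that $W,\widetilde W\le R$, and that neither $E$ nor $\widetilde E$ occurs. We will show that $|\xi-\tilde\xi|<c_0v$ if $\delta$ is small and $m$ is large. By \eqref{anti}, this gives $2\P(E)+2p\ge4p$, as required.

Put $Y_n=X_n+M_n$, so that $Y_{n+1}=Y_n-\alpha_nG(X_n)$. For $n\le N$ we have $\nrm{M_n}\le CR\sqrt v\le\delta$. So in both cases $X_n,Y_n$ and their copies lie in the ball of radius $4\delta$ about $x^*$. Let $\varrho(\delta)$ be the supremum of $\nrm{G'-A}$ on this ball. The difference $d_n=Y_n-\widetilde Y_n$ satisfies the recursion of Lemma \ref{growth}, with
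\[A_n=\int_0^1G'(\widetilde Y_n+td_n)\,dt,\qquad\beta=2LRv.\]
In case (a), $\nrm{A_n-A}\le\varrho(\delta)$. In case (b), the paths $Y$ and $\widetilde Y$ have length less than $\delta$, so $\sum\nrm{A_{n+1}-A_n}\le C\delta$. Also $\nrm{d_N}\le8\delta<1\le\beta e^{\mu\tau_N/2}$. Thus Lemma \ref{growth} applies for small $\delta$, and $\Delta_n=X_n-\widetilde X_n$ satisfies
\[\nrm{\Delta_n}\le CRve^{\mu\tau_n},\qquad m\le n\le N.\]
Finally,
\[\Delta_{n+1}=(I-\alpha_nA)\Delta_n-\alpha_n(Z_{n+1}-\widetilde Z_{n+1})+\alpha_ng_n,\qquad\nrm{g_n}\le\varrho(\delta)\nrm{\Delta_n}.\]
Applying $u_{n+1}$ and summing, we get
\[
|\xi-\tilde\xi|\le|u_N(\Delta_N)|+\sum_{m\le n<N}\alpha_n|u_{n+1}(g_n)|\le CRv\bigl(e^{-(\mu'-\mu)\tau_N}+\varrho(\delta)\bigr).
\]
This is less than $c_0v$ for small $\delta$ and large $m$.\qed

{\em Proof of Theorem \ref{T1}}:\\
Let $G'(x^*)$ have a gap, and take $\delta,p$ from Lemma \ref{escape}. For fixed $k$, let $E'$ be the event that $\nrm{X_n-x^*}<\delta$ for all $n\ge k$. Then $\P(E'\mid\clf_m)\le1-p$ for all large $m$. By L\'evy's zero-one law, $\P(E')=0$. Since $\B$ is separable, countably many of these balls cover all the roots in question.\qed

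{\em Proof of Theorem \ref{T2}}:\\
It suffices to verify the hypotheses of Theorem \ref{trap}. Indeed, $\sum_i\alpha_i^2/\eta(t_i)^2\le2\eta(0)^2$. So for large $m$, Doob's inequality shows that with probability at least $\frac12$ all partial sums of $\sum_{i\ge m}\alpha_iZ_{i+1}/\eta(t_i)$ have norm at most $\frac12$. On this event, summation by parts gives \eqref{tail}. The event is independent of $X_m$, and $\P(X_m\in O)>0$ because $Z_m$ has full support.

Let $\lambda=\lambda(A)$. By \eqref{ess}, $\sigma_e(A)$ meets the imaginary axis. Apply Lemma \ref{planes} to the highest point $i\nu$ of this intersection. If $\nu>0$, change the inner product on each plane so that the matrix given by the lemma becomes antisymmetric, keeping the planes and their orthogonal complement orthogonal. This is an equivalent inner product on $\Hb$, and the statement of the theorem is unaffected. We now have \eqref{clock}.

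Let $Q_j$ be the orthogonal projection on $F_j$. The operator $(A-i\nu)Q_j$ is compact, and its norm tends to zero as $j\to\infty$. On $F_j\oplus F_j^\perp$ we have
\[A-(A-i\nu)Q_j=\begin{pmatrix}i\nu&W_j\\0&A_j\end{pmatrix},\]
where $A_j$ is the compression of $A$ to $F_j^\perp$. The spectrum of this operator is $\{\pm i\nu\}\cup\sigma(A_j)$, and it contains $\sigma_e(A)$. Hence $[-\lambda,0]\subseteq\re\sigma(A_j)$. By upper semicontinuity, for each $q\ge2$ there is $j(q)\ge q$ such that $A_{j(q)}$ satisfies \eqref{slack} with $\eps=\lambda/q$. Let $B_q$ be the path given by Theorem \ref{stab} for $A_{j(q)}$, with $m=q$ and $\delta=q^{-q-1}$.

Stage $k$ will have a level $q=q(k)$, a length $N_k$ and a speed $\omega_k$. The levels tend to infinity, with increments $0$ or $1$, so slowly that $j(q(k))\le k$ for large $k$. Put $s_0=0$ and $s_{k+1}=s_k+N_k+2$. Let $\omega=\omega_k$ on $[s_k+1,s_{k+1}]$. On $[s_k,s_k+1]$ let $\omega$ pass monotonically from $\omega_{k-1}$ to $\omega_k$ with a fixed profile, where $\omega_{-1}=\omega_0$.

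Let $\chi_k$ be a cutoff supported in $(s_k,s_{k+1})$ and equal to one on $[s_k+1,s_{k+1}-1]$, again with fixed ramps. With $j=j(q)$, define on $[s_k,s_{k+1}]$
\begin{equation}\label{stage}
B(s)=\chi_k(s)\left[\begin{pmatrix}i\nu+\lambda/q&W_j\\0&A_j+\widehat B_k(s-s_k-1)\end{pmatrix}-A\right].
\end{equation}
In the present proof we take $\omega_k=1/q$ and $\widehat B_k(s)=B_q(qs)$. Then $\omega$ and $B$ tend to zero with each derivative, and $P_k\ge1/\omega(s_{k+1})$.

Let $w$ satisfy \eqref{normal}, with $k$ large. Taking the inner product with $w$ shows that $\nrm w$ grows by a factor at most $\exp(C/\omega_{k-1}+C/\omega_k)$ over the first and last unit intervals of the stage. On the rest of the stage, write $w=w_1+w_2\in F_j\oplus F_j^\perp$. Since $y\in F_j$, we have $y\perp w_1$. Therefore
\begin{equation}\label{split}
\begin{split}
\omega_kw_2'&=-(A_j+\widehat B_k)w_2,\\
\tfrac12\omega_k\bigl(\nrm{w_1}^2\bigr)'&=-(\lambda/q)\nrm{w_1}^2-\ip{W_jw_2}{w_1}.
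\end{split}
\end{equation}
By Theorem \ref{stab}, $w_2$ decays exponentially. Hence so does $w_1$, with constants depending only on $q$. So we can choose $N_k=N(q)$, depending only on the level, such that $\theta_k=1/q(k)$ is allowed. Note that $2\le P_k\le q(N(q)+2)$.

Take $T_k=k$, $\eps_0=\eta(0)^{1/2}$ and $\eps_{k+1}=\max(\eps_k/2,\eta(k)^{1/2})$. Then $\eps_k\downarrow0$. Let $q(k)$ increase so slowly that $P_k=o(\log(1/\eps_k))$. The left side of \eqref{chain}, divided by $\eps_{k+1}$, is at most $2/q(k)+3e^{C_1P_k}\eps_k$. This tends to zero whatever the value of $C_1$.\qed

{\em Proof of Theorem \ref{T3}}:\\
Cover the strict saddles by countably many of the balls of Lemma \ref{escape}. Take them so small that $f$, $G$ and $G'$ are bounded on the doubled balls. A relatively compact sequence whose limit points are strict saddles eventually stays in a finite union $U$ of these balls. So it suffices to fix $U$ and to show that the event $E'=\{X_n\in U\text{ for all large }n\}$ is null.

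Almost surely $\sum\alpha_n^2\nrm{Z_{n+1}}^2<\infty$, and the $L^2$ bounded martingale series $\sum\alpha_n{\bf1}_{\{X_n\in U\}}\ip{G(X_n)}{Z_{n+1}}$ converges. On $E'$ we then have $X_{n+1}-X_n\to0$, and for large $n$
\[
f(X_{n+1})\le f(X_n)-\alpha_n\nrm{G(X_n)}^2-\alpha_n\ip{G(X_n)}{Z_{n+1}}+C\alpha_n^2(1+\nrm{Z_{n+1}}^2).
\]
Since $f$ is bounded on $U$,
\begin{equation}\label{energy}
\textstyle\sum_n\alpha_n\nrm{G(X_n)}^2<\infty\quad\text{a.s.\ on }E'.
\end{equation}

Among the finitely many balls, take the smallest $\delta$ and $p$ and the largest $C$ in Lemma \ref{escape}. Starting from a large $m_1$, put $\ell_k=\ell(t_{m_k})$, and let $m_{k+1}$ be the first index with $t_{m_{k+1}}\ge t_{m_k}+C\ell_k$. Let
\[\textstyle E_k=\bigl\{\sum_{m_k\le n<m_{k+1}}\alpha_n\nrm{G(X_n)}\ge\delta\bigr\}\in\clf_{m_{k+1}}.\]
On $E'$ we have $\P(E_k\mid\clf_{m_k})\ge p$ for all large $k$. On $E_k$, by the Cauchy--Schwarz inequality, block $k$ contributes at least $c/\ell_k$ to \eqref{energy}.

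The indices with $\alpha_n<n^{-2}$ contribute a finite amount to \eqref{log}. Hence $\sum\alpha_n/(\log\alpha_n)^2=\infty$. Since $\ell$ is non-decreasing,
\[\sum_k\frac1{\ell_k}\ge c\int_{t_{m_1}}^\infty\frac{dt}{\ell(t)^2}=\infty.\]
A series of uniformly bounded, non-negative, adapted variables diverges almost surely on the set where the series of conditional expectations diverges. So $\sum_k{\bf1}_{E_k}/\ell_k=\infty$ almost surely on $E'$. In view of \eqref{energy}, $\P(E')=0$.\qed

{\em Proof of Theorem \ref{T4}}:\\
We follow the proof of Theorem \ref{T2}. Now $\nu=0$, so the inner product is unchanged. The stages must be long enough for $\omega$ to be integrable, and short enough for the amplified noise to remain small.

Put $l(t)=\log(n+2)$ for $t_n\le t<t_{n+1}$. By hypothesis $\int_0^\infty l^{-2}<\infty$. The summable sequence $\alpha_n/(\log n)^2$ is decreasing, so $\alpha_n=O((\log n)^2/n)$. Hence
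\begin{equation}\label{etal}
\eta(t)\le Ce^{-l(t)/5}.
\end{equation}
Choose a summable sequence $c_j>0$ with $\int\min(l^{-2},c_j)\le2^{-j}$, and put
\[\psi(t)=(1+t)^{-3/2}+\sum_j\min(l(t)^{-2},c_j),\qquad\phi(t)=\frac2{t^2}\int_0^tx\psi(x)\,dx.\]
Then $\psi$ is decreasing and integrable, and $\psi l^2\to\infty$. The function $\phi\ge\psi$ has the same three properties, and $t^2\phi(t)$ increases to infinity.

Define $T_0=1$, $p_k=\phi(T_k)^{-1/2}$ and $T_{k+1}=T_k+p_k$. Then $p_k=o(T_k)$ and $1\le p_{k+1}/p_k\le T_{k+1}/T_k$. Also $\sum p_k/p_{k+1}^2\le\int\phi$. Thus
\begin{equation}\label{pk}
p_{k+1}/p_k\to1,\qquad\textstyle\sum_k1/p_k<\infty,\qquad p_k=o(l(T_k)).
\end{equation}
Let $q(k)$ increase so slowly that $j(q(k))\le k$ for large $k$, and
\begin{equation}\label{qk}
\textstyle\sum_kq(k)^4/p_k<\infty,\qquad q(k)\,(p_{k+1}/p_k-1)\to0.
\end{equation}
Take $N_k=2q(k)^2$ and $\omega_k=N_k/p_k$. Then $\omega_k\to0$ and $\omega_{k+1}/\omega_k\to1$. Moreover
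\[\int_0^\infty\omega\le C\sum_k\frac{N_k^2}{p_k}<\infty,\qquad p_k+1\le P_k\le2p_k\ \text{ for large }k.\]

The compression $A_j$ is self-adjoint with $[-\lambda,0]\subseteq\sigma(A_j)\subset[-\lambda,\infty)$. In \eqref{stage} take $\widehat B_k=D+\omega_kb$, with $D,b$ given by Lemma \ref{ladder} for $A_j$ and $q(k)$, and replace $W_j$ by $0$. Then $B(s)$ is self-adjoint. It still tends to zero with each derivative, because $\nrm{W_j}\le\nrm{AQ_j}\to0$.

By \eqref{split} and Lemma \ref{ladder}, the middle part of stage $k$ multiplies $\nrm w$ by at most $e^{-\lambda p_k/q(k)}$. The two end intervals multiply it by at most $e^{Cp_k/q(k)^2}$. So for large $k$ we can take
\[\theta_k=\exp\bigl(-\lambda p_k/(2q(k))\bigr).\]
Let $G=\nabla f$ and $C_1$ be given by Theorem \ref{trap}, and put $\eps_k=e^{-3C_1p_k}$. By \eqref{etal}, the three terms in \eqref{chain}, divided by $\eps_{k+1}$, are at most
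\[
e^{-\lambda p_k/(2q(k))+3C_1(p_{k+1}-p_k)},\qquad e^{-4C_1p_k+3C_1p_{k+1}},\qquad Ce^{5C_1p_{k+1}-l(T_k)/5}.
\]
They tend to zero by \eqref{pk} and \eqref{qk}. The first paragraph of the proof of Theorem \ref{T2} now gives $\P(X_n\to0)>0$.\qed

\begin{remark}
In Theorems \ref{T2} and \ref{T4}, if the recursion is started at step $m$ from a point of $O$, the probability of convergence to the unstable root tends to one as $m\to\infty$. The Taylor series of $G$ at the origin is just $Ax$, and the examples are not analytic. We do not know whether analytic examples exist, or which other Banach spaces satisfy Theorem \ref{T2}.
\end{remark}

\end{document}
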